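\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{The Lov\'asz Local Lemma and Inference from Typical Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The counting and sampling versions of the Lov\'asz Local Lemma condition on a single outcome, in which none of the rare events occurs. In a large system this outcome is almost never seen. We prove a local lemma for the outcome that does occur. Suppose that each node of a Bayesian network is sensitive to its parents with probability at most $p$, that the dependency degree $D$ is bounded, and that $pD^4 \lesssim 1$. Then for any set of observed nodes, and for evidence drawn from the network, one can sample from the posterior and approximate the likelihood in polynomial time. The priors, the noise, the graph and the depth are otherwise arbitrary. This removes the regularity condition from Moitra's result on cause networks and gives the extension to noisy observations and non-uniform priors that he proposed.

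The method is a coupling with signed weights, which we encode in a linear program and analyze through a determinant identity. It also samples the whole joint distribution of rare events given only their dependency graph and local probabilities. Finally, assuming that noisy 3XOR is hard, the exponent $4$ cannot be lowered below $2$.
\end{abstract}

\section{Introduction}

\subsection{Background}

Consider $m$ events defined on independent hidden variables. Each event has probability at most $p$ and shares variables with at most $D$ others. Nature draws the hidden variables and reports which of the events occurred. We call this report the \emph{evidence}.

\begin{question}\label{q:main}
How small must $p$ be, as a function of $D$, for us to sample the hidden variables conditioned on the evidence in polynomial time?
\end{question}

For one value of the evidence the answer is known. The Lov\'asz Local Lemma \cite{EL} says that if $ep(D+1)\le 1$, then it is possible that no event occurs. Moitra \cite{M} showed how to count and sample such outcomes for CNF formulas when $p$ is a sufficiently small inverse polynomial in $D$. A long line of work, including \cite{GJL,FGYZ,JPV,HWY,WY}, developed other algorithms and weakened the hypotheses. Recently Liu, Wang, Yin, Zhang and Zhou \cite{LWYZZ} reached $4ep(D+1)^2\le 1$, which matches the hardness result of \cite{BGGGS} up to a constant factor. Achlioptas \cite{Ach} and Jain, Mizgerd and Pham \cite{JMP} gave samplers under asymmetric versions of this condition.

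However, Nature essentially never reports this evidence. If every event has probability $p$, the chance that none occurs is at most $(1-p)^{m/(D+1)}$. Typical evidence contains about $pm$ events that did occur. Each of them is a constraint that a random assignment violates with probability $1-p$, so the posterior satisfies none of the conditions above. Nor can we hope to handle all evidence. Take a 3CNF formula of bounded degree, give each clause a private coin of bias $p$, and let its event be that the coin comes up heads and the clause is satisfied. Sampling conditioned on all of these events is $NP$-hard, however small $p$ is.

Inference was one of Moitra's motivations. He introduced \emph{cause networks}, in which uniform hidden bits are observed through OR and AND gates with between $k$ and $2k$ inputs, and each bit feeds at most $d$ gates. He gave a posterior sampler for $k\gtrsim 70\log d$, provided the evidence is \emph{regular}: no gate may share inputs with more than $15k/16$ false ORs, or with more than $15k/16$ true ANDs. Regularity has to hold everywhere at once. For instance, in a network of monotone ORs in which each gate has more than $k$ neighbors, it fails with constant probability at each of linearly many independent places. So the evidence is regular only with probability $e^{-\Omega(m)}$. Moitra also raised the following direction.

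\begin{question}\label{q:noise}
Does inference remain tractable when the observations are noisy and the hidden variables are not uniform?
\end{question}

The two questions share a difficulty. Algorithms in the local lemma regime generally rely on the fact that conditioning barely increases the probability of a local event \cite{HSS}. Under typical evidence this is false. If we observe that one of two rare causes is present, each may now have probability one half. If other observations rule out the first, the second becomes certain, and such deductions can continue along a path. Information percolation \cite{PW} controls posterior correlations when the observations are very noisy. But it is stated in terms of a worst-case contraction coefficient, which equals one for a noiseless gate no matter how rarely that gate fires.

\subsection{Our Results}

We answer Question~\ref{q:noise} affirmatively, and we answer Question~\ref{q:main} up to the value of the exponent.

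The right replacement for the probability of an event is a quantity that we call the \emph{signal}. Suppose an observation has distribution $W(\cdot\mid X)$ given the hidden variables $X$. Its signal is $\E\,\tv(W(\cdot\mid X),Q)$, where $Q$ is a fixed baseline distribution of our choice. A noisy reading of an event of probability $p$ has signal at most $p$, whatever the noise. The signal is an average, so an observation may impose a hard constraint on its inputs. Definition~\ref{def:signal} extends the notion to Bayesian networks of any depth. In the following statement, degrees and alphabet sizes are constants.

\begin{theorem}[informal]\label{thm:informal}
Suppose a Bayesian network has dependency degree at most $D$, every node has signal at most $p$, and
\begin{equation}\label{eq:cond}
60\,p\,(D^2+1)^2\le 1 .
\end{equation}
Let any set of nodes be observed, with evidence drawn from the network. Then in time polynomial in the size of the network and $1/\epsilon$ one can sample from the posterior with expected total variation error $\epsilon$. One can also deterministically compute the probability of the evidence within a factor $1\pm\epsilon$, except on evidence of total probability $\epsilon$.
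\end{theorem}

The formal statements are Theorems~\ref{thm:count} and~\ref{thm:sample}. The network is worst-case, and only the evidence is random. We know of no earlier result of this kind under any polynomial relation between $p$ and $D$, even for noiseless cause networks.

Some polynomial relation is necessary. Theorem~\ref{thm:hard} shows that if noisy 3XOR is hard, then so is inference from typical evidence when $pD^2$ is a large constant. We do not know where between $2$ and $4$ the correct exponent lies. In particular, our results do not improve on \cite{LWYZZ} for the evidence in which no event occurs.

Our algorithm follows the plan of \cite{M}: describe a coupling as a tree, write a linear program over the tree, and show that its solution certifies a marginal probability. As in the work of Wang and Yin \cite{WY}, the coupling handles one constraint at a time. But we have no control over conditional probabilities, so we give up on making the coupling a random process. Instead we write each table as $W=Q+(W-Q)$, and we expand the numerator and the denominator of the desired marginal side by side until they agree outside a small set. The rule for choosing which tables to expand is that of the $2$-tree expansion of \cite{LWYZZ}, which goes back to Alon \cite{A}.

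The terms of this expansion can be negative, and they can be far larger than the probability of the evidence. Two facts make them usable. First, the determinant formed by any two solutions of the linear program is conserved down the tree, and it vanishes at leaves where the two sides agree. The error is therefore a sum, over deep leaves, of products of two terms. Second, the probability of the evidence is the only denominator that appears, and it cancels when we average a single term over the evidence. It does not cancel in a product of two terms, so we bound the expectation of the \emph{square root} of the error. We borrow this last device from the fractional moment method of Aizenman and Molchanov \cite{AM}. It is the reason that our exponent is twice that of \cite{LWYZZ}.

\subsection{Further Applications}

Our first application is to cause networks, which may now be noisy and have many layers. Logarithms are to base two.

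\begin{definition}
A \emph{noisy cause network} is a Bayesian network on binary nodes in which each node with parents is obtained by computing an OR or an AND of its parents or their negations, and passing the result through an arbitrary channel. It has \emph{bias} $\beta$ if every node with a child takes each value with probability at most $\beta$, whatever the values of its own parents.
\end{definition}

The networks of \cite{M} have two layers, no noise, and bias $1/2$.

\begin{corollary}\label{cor:cause}
Consider a noisy cause network of bias $\beta$ in which each gate has between $k$ and $2k$ inputs and each node feeds at most $d$ gates. If $k\log(1/\beta)\ge 4\log(kd)+13$, then the conclusions of Theorem~\ref{thm:informal} hold.
\end{corollary}

The gates need not have any particular form. It is enough that each observation is uninformative on average.

\begin{corollary}\label{cor:info}
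Consider a network with a layer of independent hidden variables $X$ and a layer of observations $Y_c$, each of which shares inputs with at most $D$ others. If $I(X;Y_c)\le \frac{1}{1800(D^2+1)^4}$ nats for every $c$, then the conclusions of Theorem~\ref{thm:informal} hold.
\end{corollary}

Finally, the method does not need hidden variables at all. Under condition~\eqref{eq:cond}, the joint distribution of events with a dependency graph can be sampled from the probabilities of patterns on logarithmically many events (Theorem~\ref{thm:abstract}). For example, take a constant-depth quantum circuit whose gates act on two qubits and have rational entries, run on the all-zero input. Output bits with disjoint light cones are independent, and small marginals can be computed by brute force. So if each output bit is sufficiently biased, the output can be sampled classically in polynomial time, for any connectivity. A typical output here can have exponentially small probability, so this task is different from the additive estimation of probabilities achieved in \cite{CGNRT}.

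\section{Preliminaries}

A Bayesian network has nodes $1,\dots,n$. Node $v$ takes at most $q$ values, has a set $\pa(v)\subseteq\{1,\dots,v-1\}$ of at most $w$ parents, and has a table $W_v$. The network generates $X=(X_1,\dots,X_n)$ with
\[
\Pr[X=x]=\prod_{v} W_v(x_v\mid x_{\pa(v)}).
\]
The distributions $W_v(\cdot\mid z)$ are the \emph{rows} of $W_v$. Nodes without parents are \emph{sources}. The other nodes are \emph{gates}, and $\C$ is the set of gates.

The \emph{family} of a gate $c$ is $F_c=\{c\}\cup\pa(c)$. In the \emph{dependency graph}, two distinct gates are adjacent if their families intersect. Let $D\ge 2$ bound its maximum degree. For $A\subseteq\C$, let $N[A]$ and $N^2[A]$ be the sets of gates within distance one and two of $A$. We put $\Delta=D^2+1$, so that $|N^2[c]|\le\Delta$ for each gate $c$.

Each node $v$ comes with a \emph{baseline} distribution $Q_v$ on its values. For a source we require $Q_v=W_v$. The tables and baselines are rational and are part of the input. Define
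\[
s_v(x)=\tv\big(W_v(\cdot\mid x_{\pa(v)}),\,Q_v\big).
\]

\begin{definition}\label{def:signal}
For a node $u$ and a function $g$ of $x$, let
\[
(M_u g)(x)=\max_{\nu}\ \sum_{a}\nu(a)\,g(x_1,\dots,x_{u-1},a,x_{u+1},\dots,x_n),
\]
where $\nu$ ranges over $Q_u$ and the rows of $W_u$. The \emph{signal} of a node $v$ with parents $u_1<\dots<u_j$ is the number $M_{u_1}\cdots M_{u_j}s_v$.
\end{definition}

In words, the parents of $v$ are drawn in order, and an adversary chooses the distribution of each one from among its rows and its baseline so as to maximize $\E s_v$. If all the parents are sources, the adversary has no choice and the signal is $\E s_v(X)$.

From now on we assume that all signals are at most $p$ and that~\eqref{eq:cond} holds. By increasing $p$ we may take $p=1/(60\Delta^2)$. The signal enters the analysis only through the next lemma. We abbreviate $W_v(x_v\mid x_{\pa(v)})$ to $W_v(x)$ and $Q_v(x_v)$ to $Q_v(x)$.

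\begin{lemma}\label{lem:product}
Let $S$ and $T$ be disjoint sets of gates, with $T$ independent in the dependency graph. Then
\[
\sum_x\ \prod_{v\in T}|W_v(x)-Q_v(x)|\ \prod_{v\in S}Q_v(x)\prod_{v\notin S\cup T}W_v(x)\ \le\ (2p)^{|T|}.
\]
\end{lemma}

\begin{proof}
For $v\in T$ we can write $|W_v(x)-Q_v(x)|=2s_v(x)K_v(x_v\mid x_{\pa(v)})$, where $K_v$ is a table whose rows are probability distributions. So the left hand side is $2^{|T|}$ times the expectation of $\prod_{v\in T}s_v$ in the network that uses $K_v$ on $T$, $Q_v$ on $S$, and $W_v$ elsewhere.

We bound this expectation by averaging over $x_n,x_{n-1},\dots,x_1$ in turn. We maintain an upper bound that is a product of nonnegative factors, one for each $v\in T$, where the factor for $v$ depends only on the parents of $v$. Consider the step for $x_u$. The families of the gates in $T$ are disjoint, so at most one factor $g$ depends on $x_u$. If there is such a factor, then $u\notin T$, again by disjointness. Thus $x_u$ is drawn from $Q_u$ or from a row of $W_u$, and the average of $g$ is at most $M_ug$. We replace $g$ by $M_ug$ and continue. At the end, the factor for $v$ is its signal.
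\end{proof}

\section{A Signed Coupling Procedure}\label{sec:couple}

Fix a set $B$ of observed nodes, a node $v_0$ and a value $a_0$. In this section and the next, our goal is to estimate
\[
\pi(y)=\Pr[X_{v_0}=a_0\mid X_B=y].
\]
If $v_0$ belongs to no family, it is independent of all other nodes and the task is trivial. So we fix a gate $c_0$ with $v_0\in F_{c_0}$.

\subsection{Cutting and Charging Gates}

We refer to the numerator of $\pi(y)$ as side $1$ and to the denominator as side $2$. Let $h_1(x)=\one[x_{v_0}=a_0]$ and $h_2(x)=1$. For disjoint $S,T\subseteq\C$ and $i\in\{1,2\}$, define
\[
Z_i(S,T)=\sum_{x:\,x_B=y} h_i(x)\prod_{v\in T}\big(W_v(x)-Q_v(x)\big)\prod_{v\in S}Q_v(x)\prod_{v\notin S\cup T}W_v(x).
\]
These numbers depend on $y$. We say that the gates in $S$ are \emph{cut}, because they no longer depend on their parents, and that the gates in $T$ are \emph{charged}. Observe that
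\begin{equation}\label{eq:root}
Z_2(\emptyset,\emptyset)=\Pr[X_B=y]\qquad\text{and}\qquad Z_1(\emptyset,\emptyset)=\pi(y)\Pr[X_B=y].
\end{equation}
For a gate $c\notin S\cup T$, writing $W_c=Q_c+(W_c-Q_c)$ gives
\begin{equation}\label{eq:split}
Z_i(S,T)=Z_i(S\cup\{c\},T)+Z_i(S,T\cup\{c\}).
\end{equation}
Moreover, if $T$ is independent, then the triangle inequality and Lemma~\ref{lem:product} give
\begin{equation}\label{eq:mass}
\sum_y |Z_i(S,T)|\le (2p)^{|T|}.
\end{equation}

\subsection{The Coupling Tree}

We apply~\eqref{eq:split} repeatedly, on one side at a time. A \emph{state} is a tuple $(S_1,T_1,S_2,T_2)$ of sets of gates. Its \emph{region} is
\[
R=N[c_0]\cup N^2[T_1\cup T_2].
\]
A pair $(i,c)$ is \emph{pending} if $c\in R\setminus(S_i\cup N[T_i])$. Thus a neighbor of a gate charged on side $i$ is never again expanded on side $i$.

\begin{definition}
For an integer $L\ge1$, the \emph{coupling tree} is the following binary tree of states. At the root $\rho$ all four sets are empty. A vertex with state $(S_1,T_1,S_2,T_2)$ is of one of three kinds.
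\begin{enumerate}
\item[(1)] If $|T_1|+|T_2|=L$, it is a \emph{truncated leaf}.
\item[(2)] Otherwise, if no pair is pending, it is a \emph{coupled leaf}.
\item[(3)] Otherwise, let $(i,c)$ be the lexicographically first pending pair. The vertex \emph{splits on side $i$}. One child adds $c$ to $S_i$, and the other adds $c$ to $T_i$.
\end{enumerate}
\end{definition}

It will be important that the tree depends only on the dependency graph, $c_0$ and $L$, and not on the evidence.

\begin{claim}\label{claim:inv}
At every vertex and for each $i$, the sets $S_i$ and $T_i$ are disjoint, $T_i$ is independent, and $S_i\cup N[T_i]\subseteq R$. At a coupled leaf, $S_i\cup N[T_i]=R$.
\end{claim}

\begin{proof}
A gate is added to $S_i$ or $T_i$ only when it lies in $R$ and outside $S_i\cup N[T_i]$. The region only grows along a path, and it always contains $N[T_i]$. The last statement holds because nothing is pending at a coupled leaf.
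\end{proof}

At a coupled leaf, the two sides differ only by factors that we can compute.

\begin{lemma}\label{lem:factor}
For every coupled leaf $u$ there are numbers $\phi_1(u)$, $\phi_2(u)$ and $\Omega(u)$ such that
\[
Z_1(S_1,T_1)=\phi_1(u)\,\Omega(u)\qquad\text{and}\qquad Z_2(S_2,T_2)=\phi_2(u)\,\Omega(u).
\]
Given $y$, the numbers $\phi_1(u)$ and $\phi_2(u)$ can be computed in time $q^{O(wDL)}$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
Let $O=\C\setminus R$, and let $U$ be the union of the families of the gates in $O$. Fix a side $i$. If $c\in N[T_i]\cup\{c_0\}$ then $N[c]\subseteq R$, and so $F_c$ is disjoint from $U$.

The summand defining $Z_i(S_i,T_i)$ consists of $h_i$ and one factor for each node. First consider a node $v\in U$. If $v\in O$, its factor is $W_v$, which depends only on $x_U$. Otherwise $v$ is a source or a gate in $R$. In the latter case $v\notin N[T_i]$, because $F_v$ meets $U$, and hence $v\in S_i$ by Claim~\ref{claim:inv}. Either way its factor is $Q_v$. So the factors of the nodes in $U$ depend only on $x_U$ and are the same on both sides. Let $\Omega(u)$ be the sum of their product over all $x_U$ consistent with $y$.

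Now consider a node $v\notin U$, so that $v\notin O$. If $v$ is a source or lies in $S_i$, its factor is $Q_v$. Otherwise $v\in N[T_i]$, and its factor depends only on $F_v$, which is disjoint from $U$. The function $h_i$ does not depend on $x_U$ either. Hence the sum factorizes as $\phi_i(u)\Omega(u)$, where $\phi_i(u)$ is a sum over the nodes outside $U$.

To compute $\phi_i(u)$, enumerate the values of the at most $(w+1)(1+(D+1)L)$ nodes in the families of $N[T_i]\cup\{c_0\}$. Every other node outside $U$ appears only in its own factor $Q_v$ and can be summed separately.
\end{proof}

\subsection{How Large Is the Tree?}

\begin{lemma}\label{lem:size}
The coupling tree has at most $(2e\Delta)^L$ leaves.
\end{lemma}

\begin{proof}
Consider a path from the root to a leaf. At its last internal vertex $|T_1|+|T_2|\le L-1$, so the region there has size at most $(D+1)+(L-1)\Delta\le L\Delta$. Every pair $(i,c)$ processed along the path has $c$ in this region, and no pair is processed twice. So the path has at most $2L\Delta$ steps. At most $L$ of them charge a gate, and the positions of these steps determine the leaf. Hence the number of leaves is at most $\sum_{t\le L}\binom{2L\Delta}{t}\le(2e\Delta)^L$.
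\end{proof}

\section{Certifying a Posterior Marginal}\label{sec:lp}

\subsection{A Linear Program}

We cannot compute the numbers $Z_i(S,T)$, but we know linear relations between them, and by~\eqref{eq:mass} we expect them to be small at truncated leaves. So we search for numbers that obey the same relations and are as small as possible at truncated leaves.

The program has real variables $a_u$ and $b_u$ for each vertex $u$ of the tree, and a real variable $\lambda_u$ for each coupled leaf. There are no sign restrictions. The constraints are:
\begin{enumerate}
\item[(1)] $b_\rho=1$.
\item[(2)] If $u$ splits on side $1$ into $u'$ and $u''$, then $a_u=a_{u'}+a_{u''}$ and $b_u=b_{u'}=b_{u''}$.
\item[(3)] If $u$ splits on side $2$ into $u'$ and $u''$, then $b_u=b_{u'}+b_{u''}$ and $a_u=a_{u'}=a_{u''}$.
\item[(4)] If $u$ is a coupled leaf, then $a_u=\phi_1(u)\lambda_u$ and $b_u=\phi_2(u)\lambda_u$.
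\end{enumerate}
We minimize the \emph{cost}
\[
\Gamma(a,b)=\sum_{u\text{ truncated}}\left(\frac{|a_u|}{(2p)^{|T_1(u)|}}+\frac{|b_u|}{(2p)^{|T_2(u)|}}\right),
\]
which becomes a linear objective once we add a variable for each absolute value.

\begin{lemma}\label{lem:feasible}
For every $y$ with $\Pr[X_B=y]>0$ there is a feasible solution $(a^*,b^*)$ with $a^*_\rho=\pi(y)$. Its cost $\Gamma^*(y)$ satisfies $\E\,\Gamma^*(X_B)\le 2(2e\Delta)^L$.
\end{lemma}

\begin{proof}
At a vertex $u$ with state $(S_1,T_1,S_2,T_2)$, set
\[
a^*_u=\frac{Z_1(S_1,T_1)}{\Pr[X_B=y]}\qquad\text{and}\qquad b^*_u=\frac{Z_2(S_2,T_2)}{\Pr[X_B=y]},
\]
and at a coupled leaf set $\lambda_u=\Omega(u)/\Pr[X_B=y]$. Then~\eqref{eq:root} gives the first constraint and the value of $a^*_\rho$. Equation~\eqref{eq:split} gives the second and third constraints, and Lemma~\ref{lem:factor} gives the fourth.

Since $T_1$ is independent and does not depend on $y$, inequality~\eqref{eq:mass} gives
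\[
\E|a_u^*|=\sum_{y:\,\Pr[X_B=y]>0}|Z_1(S_1,T_1)|\le(2p)^{|T_1|}.
\]
Likewise $\E|b^*_u|\le(2p)^{|T_2|}$. So each truncated leaf contributes at most $2$ to the expected cost, and Lemma~\ref{lem:size} bounds the number of such leaves.
\end{proof}

\subsection{A Conserved Determinant}

The next lemma is the key step. It says that any two cheap solutions nearly agree at the root. It holds for all evidence, and it uses no positivity.

\begin{lemma}\label{lem:det}
Any two feasible solutions $(a,b)$ and $(a',b')$ satisfy
\[
|a_\rho-a'_\rho|\le(2p)^L\,\Gamma(a,b)\,\Gamma(a',b').
\]
\end{lemma}

\begin{proof}
For each vertex $u$ define
\[
\omega_u=a_ub'_u-b_ua'_u .
\]
By the first constraint, $\omega_\rho=a_\rho-a'_\rho$. If $u$ splits on side $1$ into $u'$ and $u''$, then
\[
\omega_{u'}+\omega_{u''}=(a_{u'}+a_{u''})\,b'_u-b_u\,(a'_{u'}+a'_{u''})=\omega_u,
\]
and the same identity holds for side $2$ by symmetry. Therefore $\omega_\rho$ is the sum of $\omega_u$ over all leaves.

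At a coupled leaf, both $(a_u,b_u)$ and $(a'_u,b'_u)$ are multiples of $(\phi_1(u),\phi_2(u))$, so $\omega_u=0$. At a truncated leaf, let $\gamma_u$ and $\gamma'_u$ be its contributions to the two costs. Since $|T_1(u)|+|T_2(u)|=L$, we have
\[
|\omega_u|\le|a_u||b'_u|+|b_u||a'_u|\le(2p)^L\gamma_u\gamma'_u .
\]
Finally, $\sum_u\gamma_u\gamma'_u\le(\sum_u\gamma_u)(\sum_u\gamma'_u)$.
\end{proof}

\subsection{Averaging over the Evidence}

We can now build an oracle for posterior marginals.

\begin{theorem}\label{thm:oracle}
Suppose a Bayesian network satisfies~\eqref{eq:cond}. There is a deterministic algorithm that, given $B$, $v_0$, $a_0$, evidence $y$ and $\eta\in(0,1/2]$, outputs $\widehat\pi(y)\in[0,1]$ such that
\[
\E\,\big|\widehat\pi(X_B)-\pi(X_B)\big|\le\eta .
\]
On every input it runs in time $(1/\eta)^{O(wD\log q)}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
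Find a feasible solution $(a,b)$ of minimum cost, and output the point of $[0,1]$ closest to $a_\rho$. If the program is infeasible, which can happen only for evidence of probability zero, output $0$.

Let $y$ have positive probability. By minimality $\Gamma(a,b)\le\Gamma^*(y)$. Lemma~\ref{lem:det} and the inequality $\min(1,t)\le\sqrt t$ then give
\[
|\widehat\pi(y)-\pi(y)|\le\min\big(1,\ (2p)^L\,\Gamma^*(y)^2\big)\le(2p)^{L/2}\,\Gamma^*(y).
\]
By Lemma~\ref{lem:feasible}, the expected error is at most
\[
2\,(2p)^{L/2}(2e\Delta)^L=2\,(8e^2p\Delta^2)^{L/2}\le 2\,(0.99)^{L/2},
\]
where we used $8e^2/60<0.99$. This is at most $\eta$ for some $L=O(\log(1/\eta))$. By Lemmas~\ref{lem:factor} and~\ref{lem:size}, the program has rational coefficients and can be written down and solved in the stated time.
\end{proof}

\section{Applications}

In the setting of \cite{M}, passing from marginals to counting and sampling takes care, because fixing variables can destroy the local lemma condition. That difficulty does not arise here. A node that has been sampled from its correct conditional distribution is just one more piece of typical evidence, and Theorem~\ref{thm:oracle} allows any set of observed nodes.

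\subsection{Approximating the Likelihood}

\begin{theorem}\label{thm:count}
Suppose a Bayesian network satisfies~\eqref{eq:cond}. There is a deterministic algorithm that, given a set $B$, evidence $y$ and $\epsilon\in(0,1)$, outputs a number $\widehat P(y)$. With probability at least $1-\epsilon$ over $y$ drawn from the distribution of $X_B$,
\[
(1-\epsilon)\Pr[X_B=y]\le\widehat P(y)\le(1+\epsilon)\Pr[X_B=y].
\]
The running time is $(nq/\epsilon)^{O(wD\log q)}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Let $Y_1,\dots,Y_t$ be the values of the observed nodes, and let $\pi_j$ be the conditional distribution of $Y_j$ given $Y_1,\dots,Y_{j-1}$. Applying Theorem~\ref{thm:oracle} once for each value gives a vector $\widehat\pi_j$, depending only on $Y_1,\dots,Y_{j-1}$, with $\E\|\widehat\pi_j-\pi_j\|_1\le q\eta$. We output $\prod_j\widehat\pi_j(Y_j)$. The true likelihood is $\prod_j\pi_j(Y_j)$.

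Averaging first over $Y_j$, we get
\[
\E\left|\frac{\widehat\pi_j(Y_j)}{\pi_j(Y_j)}-1\right|\le\E\|\widehat\pi_j-\pi_j\|_1\le q\eta .
\]
Take $\eta=\epsilon^2/(2nq)$. By Markov's inequality, the relative errors sum to at most $\epsilon/2$ with probability at least $1-\epsilon$. In that case the ratio of the two products lies between $1-\epsilon/2$ and $e^{\epsilon/2}\le1+\epsilon$.
\end{proof}

\subsection{Sampling from the Posterior}

\begin{theorem}\label{thm:sample}
Suppose a Bayesian network satisfies~\eqref{eq:cond}. There is a randomized algorithm that, given a set $B$, evidence $y$ and $\epsilon\in(0,1)$, outputs values for all the nodes. If $\widehat\mu_y$ is the distribution of its output and $\mu_y$ is the distribution of $X$ given $X_B=y$, then
\[
\E\,\tv(\widehat\mu_{X_B},\mu_{X_B})\le\epsilon .
\]
The running time is $(nq/\epsilon)^{O(wD\log q)}$ times a polynomial in the input size.
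\end{theorem}

\begin{proof}
We set the unobserved nodes one at a time. At step $j$, treat $B$ together with the nodes already set as the observed set, and use Theorem~\ref{thm:oracle} to get an estimate $\widehat\pi_j$ of the conditional distribution $\pi_j$ of the next node. Draw that node from the normalization $\bar\pi_j$ of $\widehat\pi_j$, where $\bar\pi_j$ is uniform if $\widehat\pi_j=0$. We have
\[
\|\bar\pi_j-\widehat\pi_j\|_1=\big|1-\|\widehat\pi_j\|_1\big|\le\|\widehat\pi_j-\pi_j\|_1,
\]
and so $\tv(\bar\pi_j,\pi_j)\le\|\widehat\pi_j-\pi_j\|_1$.

Couple this procedure with the exact sequential sampler, using an optimal coupling at each step until they first disagree. The probability that they first disagree at step $j$ is at most the expectation of $\tv(\bar\pi_j,\pi_j)$ evaluated on the history of the exact sampler. That history, together with the evidence, is distributed exactly as the corresponding coordinates of $X$. So the expectation is at most $q\eta$. Taking $\eta=\epsilon/(2nq)$ and summing over $j$ completes the proof.
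\end{proof}

We can now deduce the two corollaries from the introduction.

\begin{proof}[Proof of Corollary~\ref{cor:cause}]
The table of a gate has the same row for all settings of its parents except one. Take this row as the baseline. Each parent takes any given value with probability at most $\beta$, under every one of its rows and hence under its baseline. So the signal is at most $\beta^k$. A family has at most $2k+1$ nodes, and each of them lies in at most $d$ other families. Thus we may take $D=3kd$, and $D^2+1\le10k^2d^2$. Condition~\eqref{eq:cond} follows from $6000\,k^4d^4\beta^k\le1$, which holds because $6000<2^{13}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:info}]
Take $Q_c$ to be the marginal distribution of $Y_c$. By Pinsker's inequality and Jensen's inequality, the signal is at most $\sqrt{I(X;Y_c)/2}\le1/(60\Delta^2)$.
\end{proof}

\subsection{Events Without Hidden Variables}

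Let $Y_1,\dots,Y_m$ be the indicators of events in an arbitrary probability space. We call a graph on $\C=\{1,\dots,m\}$ a \emph{strong dependency graph} if $Y_A$ and $Y_{A'}$ are independent whenever $A$ and $A'$ are disjoint and no edge joins them. A \emph{query of size $\ell$} asks for the exact value of $\Pr[Y_A=z]$ for some $A$ with $|A|\le\ell$ and some pattern $z$. We assume that the answers are rational.

\begin{theorem}\label{thm:abstract}
Suppose that each event has probability at most $p$, that we are given a strong dependency graph of degree at most $D$, and that~\eqref{eq:cond} holds. Then one can sample $Y=(Y_1,\dots,Y_m)$ within total variation distance $\epsilon\le 1/2$. One can also compute $\Pr[Y=y]$ within a factor $1\pm\epsilon$ for all $y$ outside a set of probability $\epsilon$. Both algorithms make $(m/\epsilon)^{O(\log D)}$ queries of size $O(D\log(m/\epsilon))$. They run in time polynomial in this bound on the number of queries and in the length of the answers.
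\end{theorem}

\begin{proof}
By the arguments for Theorems~\ref{thm:count} and~\ref{thm:sample}, it suffices to estimate $\Pr[Y_j=a_0\mid Y_1,\dots,Y_{j-1}]$ with expected error $\eta$. The analysis in Section~\ref{sec:lp} uses the numbers $Z_i(S,T)$ only through~\eqref{eq:root}, \eqref{eq:split}, \eqref{eq:mass} and Lemma~\ref{lem:factor}. We define new numbers with the same four properties.

Let $c_0=j$, $h_1=\one[Y_j=a_0]$ and $h_2=1$, and let $y=(y_c)_{c<j}$ be the evidence. For $c<j$ put $W_c=\one[Y_c=y_c]$ and $Q_c=\one[y_c=0]$. For $c\ge j$ put $W_c=Q_c=1$. Define
\[
Z_i(S,T)=\E\Big[h_i\prod_{c\in T}(W_c-Q_c)\prod_{c\in S}Q_c\prod_{c\notin S\cup T}W_c\Big].
\]
Properties~\eqref{eq:root} and~\eqref{eq:split} are immediate. The difference $W_c-Q_c$ equals $\pm Y_c$ for $c<j$ and is zero otherwise. So for independent $T$ we have $\sum_y|Z_i(S,T)|\le2^{|T|}\E\prod_{c\in T}Y_c\le(2p)^{|T|}$, which is~\eqref{eq:mass}.

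At a coupled leaf, the set $\C\setminus R$ is disjoint from $N[T_i]\cup\{j\}$ and has no edge to it. The factors indexed by $R\setminus N[T_i]$ are constants, by Claim~\ref{claim:inv}. Hence the factorization of Lemma~\ref{lem:factor} holds with $\Omega(u)=\E\prod_{c\notin R}W_c$. Up to sign, $\phi_i(u)$ is either zero or the probability of one pattern on at most $1+(D+1)L$ events. So each leaf needs at most two queries, and Lemma~\ref{lem:size} gives the stated bounds.
\end{proof}

\section{How Small Must the Signal Be?}

One might hope that random evidence makes inference easy throughout the regime $pD\lesssim1$ of the original local lemma. The $NP$-hardness result of \cite{BGGGS} does not rule this out, since it concerns evidence of exponentially small probability. We rule it out under an average-case assumption.

A \emph{noisy 3XOR instance} on $N$ unknowns is a list of parity equations on independent, uniformly random triples of unknowns. The right hand sides are computed from a uniformly random secret $z\in\{0,1\}^N$, and each is then flipped independently with probability $1/100$.

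\begin{assumption}\label{as:xor}
There is an integer $\kappa$ for which no randomized polynomial time algorithm does the following for all large $N$: given a noisy 3XOR instance with $\kappa N$ equations, find an assignment satisfying $3/4$ of them with probability at least $1/2$.
\end{assumption}

For large $\kappa$, such an algorithm would distinguish these instances from ones with uniformly random right hand sides. This is widely conjectured to be impossible (see \cite{Ale}).

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{as:xor} there is a constant $K$ such that the following holds for every sufficiently large $D$. No polynomial time algorithm samples the posterior with expected total variation error $1/10$, on evidence drawn from the network, for all two-layer networks with $w=2$, $q\le32$, dependency degree at most $D$ and signal at most $K/D^2$.
\end{theorem}

\begin{proof}
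Let $t=\lfloor D/(15+1000\kappa)\rfloor$. Every hidden variable will contain a \emph{flag} that is on with probability $1/t$, in which case we call the variable \emph{active}. As in \cite{BGGGS}, the square in the threshold comes from events that need two rare causes.

\medskip\noindent\textbf{The network.}
For each unknown $i\le N$ create a \emph{cloud} of $5t$ hidden variables. Each member $u$ of a cloud consists of a flag and a uniform bit $x_u$. Also create $\lfloor0.99\kappa Nt\rfloor$ hidden variables called \emph{checks}. A check $g$ consists of a flag, three uniform bits $x_{g,1},x_{g,2},x_{g,3}$, and a bit $e_g$ that is $1$ with probability $1/100$. All these components are independent.

Assign to each check an independent random triple of unknowns. Call a check \emph{crowded} if one of its unknowns lies in more than $1000\kappa t$ other triples. By Markov's inequality, a given check is crowded with probability at most $0.009$.

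For each uncrowded check $g$, each $j\in\{1,2,3\}$, and each $u$ in the cloud of the $j$th unknown of $g$, create an observed gate with parents $g$ and $u$. It outputs $\bot$ unless both parents are active, in which case it outputs the pair
\[
\big(\,x_{g,j}\oplus x_u,\ \ x_{g,1}\oplus x_{g,2}\oplus x_{g,3}\oplus e_g\,\big).
\]
The dependency degree is at most $(15+1000\kappa)t\le D$. With the point mass at $\bot$ as the baseline, the signal is $1/t^2$, which is at most $K/D^2$ for $K=4(15+1000\kappa)^2$.

\medskip\noindent\textbf{Generating the evidence.}
Given a noisy 3XOR instance, first draw all the flags. With probability $1-o(1)$, the number of active checks is between $0.98\kappa N$ and $\kappa N$, and we give up otherwise. Assign the equations of the instance in order to the active checks, and give the inactive checks fresh random triples.

If cloud $i$ has an active member, call the first one its \emph{leader}. We define the hidden bits implicitly. The leader has bit $z_i$, and every other member $u$ of cloud $i$ has bit $z_i\oplus r_u$. An active check $g$ with triple $(i_1,i_2,i_3)$ has $x_{g,j}=z_{i_j}\oplus r_{g,j}$, and $e_g$ is the noise bit of its equation. Here the $r$'s are uniform bits that we choose, with $r_u=0$ for a leader. These values follow the prior. If the equation of $g$ has right hand side $\sigma_g$, then each of its gates with two active parents outputs
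\[
\big(\,r_{g,j}\oplus r_u,\ \ \sigma_g\oplus r_{g,1}\oplus r_{g,2}\oplus r_{g,3}\,\big).
\]
So, up to the $o(1)$ chance of giving up, we can produce correctly distributed evidence without knowing $z$.

\medskip\noindent\textbf{Decoding.}
Take a sample from the posterior. Let $\widehat z_i$ be the sampled bit of the leader of cloud $i$, or $0$ if there is no leader. Call an active check \emph{good} if it is uncrowded and all three of its clouds have leaders. A cloud lacks a leader with probability at most $e^{-5}<0.007$. So the expected number of active checks that are not good is at most $0.03\kappa N$.

Suppose first that the sample is exact. It is then consistent with the evidence, so every good check satisfies
\[
\widehat z_{i_1}\oplus\widehat z_{i_2}\oplus\widehat z_{i_3}\oplus\widehat e_g=\sigma_g,
\]
where $\widehat e_g$ is its sampled noise bit. Whether a check is good can be read from the evidence. Moreover, the sample and the evidence have the same joint distribution as the true hidden variables and the evidence. So the expected number of good checks with $\widehat e_g=1$ is at most $0.01\kappa N$.

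Thus in expectation $\widehat z$ violates at most $0.04\kappa N$ of the equations that we used. By Markov's inequality, it violates at most $0.2\kappa N$ of them with probability at least $0.8-o(1)$, and then it satisfies at least $0.78\kappa N$ equations. With an approximate sampler the success probability drops by at most $1/10$. This contradicts Assumption~\ref{as:xor}.
\end{proof}

The exponent in our running time depends on the local parameters, whereas the samplers of \cite{JMP,LWYZZ} run in fixed polynomial time given only the ability to evaluate constraints. That stronger guarantee is impossible for typical evidence if one-way functions exist. Let $f$ be a length-preserving one-way function. Let the hidden variables be a uniform $x\in\{0,1\}^D$ and a flag that is on with probability $p=D^{-5}$. Let $D$ gates output the bits of $f(x)$ when the flag is on, and $\bot$ otherwise. Condition~\eqref{eq:cond} holds for large $D$. A sampler with expected error $\epsilon=p/2$ inverts $f$ with probability at least $1/2$, so it cannot run in time polynomial in $D$ and $1/\epsilon$.

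\section{Conclusion}

We have shown that a local lemma condition on a graphical model is enough for inference from the evidence that the model generates. The posterior itself need not satisfy any local lemma condition, and our analysis never bounds a conditional probability pointwise. It uses only a splitting rule, a factorization, and a bound on total mass.

The main open question is whether $pD^2\lesssim1$ suffices. Our loss comes from the square root in Theorem~\ref{thm:oracle}, which guards against evidence that makes the terms on both sides of the coupling large at once. Our linear program ignores the fact that probabilities are nonnegative, and it seems likely that a sharp result will have to use it. It would also be valuable to allow evidence drawn from a nearby model rather than the model itself, since that is what is needed to learn the parameters by maximizing the likelihood.

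\end{document}
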